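# Which Exact Sums of Independent Records Expose No One?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a fixed sum query that is evaluated on independent records and published exactly, as a real vector. A record is *exposed* if a membership test with no false positives detects it in the sum. We identify, up to a null set, the event that no record is exposed. On the real line it occurs only when every summand falls on an atom, or when every leave-one-out sum falls in the absolutely continuous part of its law. Hence a real sum with a singular continuous law almost surely exposes someone, however large the database is.

For bounded i.i.d. records we deduce a necessary and sufficient condition for differential privacy without external noise. If the law of a record also gives no mass to any hyperplane, there is a gap: either δ is exponentially small in the number of records n, or δ ≥ 1/n for every n and every ε. The bound 1/n is sharp. We construct an atomless law on [0,1] whose sums expose exactly one record for every n.

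### Categories and Subject Descriptors

H.2.0 [Database Management]: Security, integrity and protection; G.3 [Probability and Statistics]

### General Terms

Security, Theory

### Keywords

noiseless privacy, sum queries, membership inference, singular measures

## 1. INTRODUCTION

Totals over large populations are routinely published without perturbation, on the grounds that each contribution is masked by the others. Duan [5] proposed to make this reasoning rigorous through the central limit theorem. His main theorem asserts that a sum of many bounded i.i.d. vectors is differentially private once the smallest eigenvalue of their covariance matrix exceeds a threshold. Later work has given sufficient conditions for various families of data.

We ask the converse question: *if an exact sum protects all of its contributors, what must the data look like?* Two kinds of masking are familiar. A discrete value is masked because someone else may hold it too. A continuous value is masked when the rest of the sum has a density. Fractal distributions have neither property, yet their sums also become gaussian, and one might expect them to offer a third kind.

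We show that no third kind protects everyone. All results concern a query that is fixed in advance and answered exactly.

1. For independent summands in ℝ^m, no record is exposed precisely when the sum and all its leave-one-out sums have densities along a common subspace (Theorem 2). We assume no moments and no common distribution.
2. For i.i.d. summands, the probability that someone is exposed tends to 0 or to 1 exponentially fast (Theorem 3).
3. For bounded i.i.d. summands, we characterize the laws whose sums are differentially private (Theorem 4). When hyperplanes have no mass, δ is either exponentially small or at least 1/n (Corollary 1).
4. Some atomless laws on [0,1] have sums that expose exactly one record for every n (Theorem 5). They protect a typical individual as n grows, but always sacrifice one.
5. An auditor who sees only the data cannot both accept uniform data and reject all unsafe laws (Theorem 6).

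The customary requirement δ ≪ 1/n is meant to rule out mechanisms that publish one random person's record [7]. Items 3 and 4 show that, for bounded atomless real data, 1/n is also the exact boundary for plain addition.

## 2. PRELIMINARIES

All sets are Borel. Measures are finite and nonnegative, except for Lebesgue measure. We write τ_hα for the translate of α by h, ‖·‖ for the total variation norm, α|_C for restriction, and α ≪ β for absolute continuity. The largest measure below both α and β is α∧β. The *law of Y on an event F* is the measure B ↦ Pr[F ∩ {Y ∈ B}].

### 2.1 Sum Queries

A database has n ≥ 2 independent records d_1, …, d_n. A query g maps them to vectors X_i = g(d_i) ∈ ℝ^m, which we also call records. Put

$$S=\sum_{i=1}^n X_i,\qquad S_{-i}=S-X_i .$$

The laws of X_i, S and S_{−i} are μ_i, ν and ν_i. In the i.i.d. case we write μ for the common law and μ^{*r} for its r-fold convolution.

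### 2.2 Differential Privacy

As in [5], the target's value is fixed and the other records supply the randomness.

**DEFINITION 1.** *Let the records be i.i.d., and let μ(R) = 1. The sum is (ε, δ)-private on R if, for all a, b ∈ R and all B,*

$$\Pr[a+S_{-1}\in B]\le e^{\epsilon}\Pr[b+S_{-1}\in B]+\delta .$$

Allowing any R of full measure strengthens our negative results, since they cannot rest on values that never occur. We also use a weaker, average-case quantity:

$$\delta_n(\epsilon)=\sup_T\big\{\Pr[(X_1,S)\in T]-e^{\epsilon}(\mu\otimes\nu)(T)\big\}.$$

Integrating Definition 1 over a and b, with B = {s : (a,s) ∈ T}, gives δ_n(ε) ≤ δ.

### 2.3 Adversary Model

The adversary knows the laws, sees S, and tests whether a candidate value belongs to the database, as in [11]. A test is a set T of pairs (candidate, sum). Its false positive rate for record i is (μ_i⊗ν)(T).

By the Lebesgue decomposition there is a set N_i with (μ_i⊗ν)(N_i) = 0, outside which the law of (X_i, S) is absolutely continuous with respect to μ_i⊗ν. This is the most powerful test with no false positives.

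**DEFINITION 2.** *Record i is exposed if (X_i, S) ∈ N_i. We write E for the event that no record is exposed.*

Up to null sets, this does not depend on the choice of N_i. For i.i.d. records and every ε,

$$\delta_n(\epsilon)\ \ge\ \Pr[\text{record 1 is exposed}]\ \ge\ (1-\Pr[E])/n. \tag{1}$$

## 3. RELATED WORK

Privacy based on the adversary's uncertainty was developed after [5] by Bhaskar et al. [2], Bassily et al. [1] and Desfontaines et al. [4]. Composition is studied in [3]. Grining and Klonowski [10] state bounds in terms of moments, under a different adjacency relation. These works give definitions and sufficient conditions. We know of no earlier characterization of the laws whose exact sums are private.

The closest probabilistic result is due to Murphy [16]. Random walks started at 0 and at h merge in total variation exactly when some μ^{*r} overlaps its translate by h. This happens for *every* h ∈ ℝ^m exactly when μ is *spread out*, meaning that some μ^{*r} has a nonzero absolutely continuous part. The necessity proof averages h against Lebesgue measure. It therefore does not cover differences of actual records, which may lie in a Lebesgue null set. Theorem 5 shows that the two questions have different answers.

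Our main theorem belongs with the converses to Haar's theorem of Weil [21] and Mackey [14]; see also [9, 17], and [12] for nonsingular translations of singular measures. The classical converses assume quasi-invariance, or domination of all translates, under a given group. Here no group is given, and we control only pieces of translates on an arbitrary event. We borrow Weil's difference-set argument for local compactness. We also use Plessner's classical link between translation continuity and absolute continuity (see [22]). Our invariant classes are the translation-invariant bands of measure algebra theory [20]. Tao [19] proves inverse theorems of a similar flavor for the entropy of discrete sums.

## 4. PRIVACY AND VARIANCE

### 4.1 An Unsafe Query

Let ξ_1, ξ_2, … be independent fair bits, and let σ be the law of Σ_k ξ_k 2^{−k²}. Its variance exceeds 1/16, so it meets the eigenvalue condition of [5] for large n.

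The law σ^{*n} has no atoms. For every k it is carried by (n+1)^k intervals of length n2^{−k²}, so it is also singular. Corollary 1 will show that this sum is not (ε, δ)-private for any n, any ε and any δ < 1. Thus Theorem 2 of [5] needs a further hypothesis. Convergence in distribution does not control the arbitrary sets B in Definition 1.

### 4.2 Regular Laws

The missing hypothesis is expressed by the following notions.

**DEFINITION 3.** *Let V be a linear subspace of ℝ^m. A measure is V-regular if it is carried by countably many cosets of V and is absolutely continuous with respect to Lebesgue measure on each of them.*

*A law μ is tame along V if it is carried by countably many cosets of V and some μ^{*r} dominates a nonzero V-regular measure. It is wild if it is tame along no subspace.*

For V = {0}, regular means purely atomic. A law on the line is therefore tame exactly when it is purely atomic or spread out.

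## 5. EXPOSURE BY SUM QUERIES

In this section the records are independent, with arbitrary laws on ℝ^m. We split E into blocks on which S and all the S_{−i} respond alike to small translations. On each block we then construct a locally compact group, which yields the subspace V.

### 5.1 Some Tools

**THEOREM 1 (KNOWN RESULTS).**

*(a) (Loomis–Whitney inequality; see [8].) If for each i the event F_i is determined by the records other than i, then Pr[⋂_i F_i]^{n−1} ≤ ∏_i Pr[F_i].*

*(b) ([18, Theorem 2.4.1].) Every locally compact abelian group has an open subgroup that is topologically isomorphic to ℝ^k × C, with C compact.*

*(c) (Kakutani [13].) If probability measures satisfy p_k ≪ q_k for all k and Σ_k ‖p_k − q_k‖ < ∞, then ⊗p_k ≪ ⊗q_k.*

We also use an elementary fact. If α and β are σ-finite and π has second marginal π_2, then

$$\pi\ll\alpha\otimes\beta\quad\Longrightarrow\quad \pi\ll\alpha\otimes\pi_2 . \tag{2}$$

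Indeed, the density f(a,s) of π vanishes almost everywhere on the set where ∫f(a,s)dα(a) = 0.

Fix an event F and an index i. Let θ_a be the law of S_{−i} on F when X_i is set to a. By independence, θ_a ≤ ν_i. The laws of S_{−i} and S on F are

$$\rho_i=\int\theta_a\,d\mu_i(a),\qquad \rho=\int\tau_a\theta_a\,d\mu_i(a).$$

**LEMMA 1.** *If F ⊆ E, there are Borel functions u and v such that, for μ_i-almost every a,*

$$\theta_a=u(a,\cdot)\,\rho_i,\qquad \tau_a\theta_a=v(a,\cdot)\,\rho .$$

PROOF. The law of (X_i, S_{−i}) on F is at most μ_i⊗ν_i. The law of (X_i, S) on F is absolutely continuous with respect to μ_i⊗ν, because F ⊆ E. By (2), these laws have densities u and v with respect to μ_i⊗ρ_i and μ_i⊗ρ. The claim follows from uniqueness of disintegration over X_i. □

### 5.2 Invariant Classes

An *invariant class* is a nonempty family ℬ of measures that is closed under translation, countable sums of finite total mass, and passage from α to any β ≪ α. The V-regular measures are an example.

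Every measure α has a *ℬ-carrier*: a set C such that α|_C ∈ ℬ and every β ∈ ℬ with β ≪ α is carried by C. To find one, maximize α(C) subject to α|_C ∈ ℬ. The maximum is attained because the constraint is preserved by countable unions. If fα ∈ ℬ, then α|_{\{f>0\}} ∈ ℬ, so {f > 0} ⊆ C up to an α-null set.

**LEMMA 2.** *Let C and C_i be ℬ-carriers of ν and ν_i. Almost surely on E, we have S ∈ C if and only if S_{−i} ∈ C_i.*

PROOF. Apply Lemma 1 to F = E ∩ {S ∈ C}. For almost every a we get τ_aθ_a ≪ ν|_C, so θ_a ∈ ℬ. Since θ_a ≤ ν_i, it is carried by C_i. Integrating over a shows that S_{−i} ∈ C_i almost surely on F.

Now take F = E ∩ {S_{−i} ∈ C_i}. Then θ_a ≤ ν_i|_{C_i}, so τ_aθ_a ∈ ℬ. By Lemma 1, τ_aθ_a ≪ ν for almost every a, so it is carried by C. Integrate again. □

Thus, within E, the event S ∈ C can be decided with any one record missing. Independence leaves little room for such events.

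**LEMMA 3.** *Up to a null set, E is a countable disjoint union of events of positive probability, called blocks, with the following property. Let ρ, ρ_1, …, ρ_n be the laws of S, S_{−1}, …, S_{−n} on a block. If an invariant class contains a nonzero measure that is absolutely continuous with respect to one of these laws, then it contains all n+1 of them.*

PROOF. Let 𝒞 consist of the events F ⊆ E such that, for every i, F agrees almost surely with E ∩ F_i for some F_i determined by the records other than i. This is a σ-algebra on E. We claim that it is purely atomic.

Otherwise some member of probability p > 0 can be split, for every N, into members F^1, …, F^N of probability p/N each. For fixed i, we may assume that the corresponding events F_i^1, …, F_i^N are disjoint. Indeed, removing their overlaps changes their intersections with E only by null sets. Theorem 1(a) and the inequality of arithmetic and geometric means give

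$$(p/N)^{(n-1)/n}\le\frac1n\sum_{i=1}^n\Pr[F_i^j].$$

Summing over j yields N^{1/n}p^{(n−1)/n} ≤ 1, which fails for large N.

Take the atoms of 𝒞 as the blocks. Given ℬ, Lemma 2 says that the n+1 events E ∩ {S ∈ C} and E ∩ {S_{−i} ∈ C_i} agree almost surely. This common event therefore belongs to 𝒞. Under the hypothesis of the lemma it meets the block with positive probability, and so contains it. Hence ρ ≤ ν|_C and ρ_i ≤ ν_i|_{C_i} for all i. □

Given a sequence h_k → 0 in ℝ^m, call α *stable* along it if ‖τ_{h_k}α − α‖ → 0.

**LEMMA 4.** *The measures that are stable along a given sequence form an invariant class.*

PROOF. Stability is preserved by translations, finite sums and norm limits, and hence by countable sums. If f ≥ 0 is bounded and L-Lipschitz, then

$$\|\tau_h(f\alpha)-f\alpha\|\le\|f\|_\infty\|\tau_h\alpha-\alpha\|+L|h|\,\|\alpha\| .$$

So fα is stable whenever α is. Such functions are dense among the nonnegative elements of L¹(α). □

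### 5.3 The Event of No Exposure

**THEOREM 2 (MAIN).** *Let X_1, …, X_n be independent random vectors in ℝ^m, with n ≥ 2. Up to a null set, E is a countable union of events on each of which the laws of S, S_{−1}, …, S_{−n} are all V-regular for one subspace V, which may depend on the event. Conversely, every event with this property is contained in E up to a null set.*

PROOF. Fix a block A, with laws ρ, ρ_1, …, ρ_n. Define

$$\Delta(x,y)=|x-y|+\|\tau_x\rho-\tau_y\rho\| .$$

This metric is translation invariant, so G = (ℝ^m, Δ) is a topological group.

*Step 1: the law of each X_i on A is carried by countably many Δ-compact sets.* Apply Lemma 1 with F = A. The law in question has density a ↦ ‖θ_a‖ with respect to μ_i. The maps a ↦ u(a,·) and a ↦ v(a,·) are measurable into the separable spaces L¹(ρ_i) and L¹(ρ).

By Lusin's theorem, the law is carried by countably many Euclidean compact sets K with two properties. First, at each a ∈ K the identities of Lemma 1 hold and θ_a ≠ 0. Second, both a ↦ θ_a and a ↦ τ_aθ_a are norm continuous on K.

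Let a_k → a in such a set K, and put h_k = a_k − a. Then

$$\|\tau_{h_k}\theta_a-\theta_a\|=\|\tau_{a_k}\theta_a-\tau_a\theta_a\|\le\|\theta_a-\theta_{a_k}\|+\|\tau_{a_k}\theta_{a_k}-\tau_a\theta_a\|\to0 .$$

Thus θ_a is stable along (h_k). It is also nonzero and absolutely continuous with respect to ρ_i. By Lemmas 3 and 4, ρ is stable along (h_k), which means that Δ(a_k, a) → 0. Hence K is Δ-compact.

*Step 2: G is locally compact.* Sums of compact sets in G are compact, and S = ΣX_i. By Step 1, ρ is therefore carried by countably many Δ-compact sets. Choose a Δ-compact set K with ρ(K) > (3/4)‖ρ‖.

If Δ(x,0) < ‖ρ‖/2, then ρ(K−x) = (τ_xρ)(K) > ‖ρ‖/4. So K−x meets K, and x ∈ K−K. The compact set K−K is thus a neighborhood of 0 in G.

*Step 3: ρ is regular.* Apply Theorem 1(b) to G. Since Δ dominates the Euclidean metric, the compact factor is a bounded subgroup of ℝ^m and is trivial. The embedding of ℝ^k in ℝ^m is additive and continuous, hence linear. Its image is a subspace V that is open in G and on which Δ induces the usual topology.

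A Δ-compact set meets only finitely many cosets of an open subgroup. So ρ is carried by countably many cosets of V. Moreover ‖τ_xρ − ρ‖ → 0 as x → 0 within V.

Let φ_r be the uniform probability measure on the ball of radius r in V. The measures ρ∗φ_r are V-regular, are carried by the same cosets, and converge to ρ in norm as r → 0. Therefore ρ is V-regular. By Lemma 3, so is every ρ_i.

*The converse.* Suppose the laws of S and S_{−i} on F are V-regular. Let H be the group generated by the countably many cosets that carry them. It is again a countable union of cosets of V. Let λ be Lebesgue measure on these cosets, which is σ-finite and H-invariant.

On F we have X_i = S − S_{−i} ∈ H almost surely. By (2), the law of (X_i, S_{−i}) on F is absolutely continuous with respect to μ_i|_H ⊗ λ. The map (a,y) ↦ (a,a+y) preserves this measure, so the same holds for (X_i, S). By (2) again, the law of (X_i, S) on F is absolutely continuous with respect to μ_i⊗ν. It therefore gives no mass to N_i. □

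On the line, Theorem 2 implies that someone is exposed almost surely whenever S falls in the singular continuous part of its law. A positive probability of exposing record i forces I(X_i; S) = ∞. So a real sum of independent variables that has finite mutual information with each summand has no singular continuous part.

## 6. PRIVACY CONDITIONS

From now on the records are i.i.d. with law μ.

### 6.1 A Zero–One Law

**THEOREM 3.** *Let μ be any law on ℝ^m.*

*(a) If μ is tame, there are κ > 0 and r such that 1 − Pr[E] ≤ n(1−κ)^{⌊(n−1)/r⌋} for all n.*

*(b) If μ is wild, there is p < 1 such that Pr[E] ≤ p^n for all n. If in addition every affine hyperplane has μ-mass zero, then Pr[E] = 0.*

PROOF. We use two consequences of Fubini's theorem. The convolution of a V-regular measure with a measure on countably many cosets of V is V-regular. The convolution of a V-regular and a W-regular measure is (V+W)-regular.

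(a) Let μ be tame along V, and let μ^{*r} dominate a V-regular measure of mass κ ∈ (0,1). Let C be the carrier of ν_1 for the class of V-regular measures. Expanding the convolution in groups of r factors gives ν_1(C) ≥ 1 − (1−κ)^{⌊(n−1)/r⌋}.

On the event that every S_{−i} lies in C, the law of each S_{−i} is at most ν_1|_C, and the law of S is at most (ν_1|_C)∗μ. All of these are V-regular. Apply the converse in Theorem 2 and a union bound.

(b) If no power of μ dominates a nonzero regular measure, Theorem 2 gives Pr[E] = 0. Otherwise consider the subspaces W for which some power dominates a nonzero W-regular measure. They are closed under sums, so one of them, V, contains all the others.

Let p be the total mass of the atoms of X_1 mod V. Since μ is wild, p < 1. A convolution with an atomless factor is atomless, so the atoms of S mod V have total mass p^n. By Theorem 2, S mod V lies in a fixed countable set almost surely on E. Hence Pr[E] ≤ p^n. Finally, V is a proper subspace because p < 1, so p = 0 when hyperplanes have no mass. □

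### 6.2 A Necessary and Sufficient Condition

The next lemma combines Mineka's coupling [15], in the form used in [16], with the binomial mechanism [6].

**LEMMA 5.** *Suppose ‖τ_aμ^{*r} ∧ τ_bμ^{*r}‖ ≥ ω > 0, and put k = ⌊(n−1)/r⌋. For 0 < ε ≤ 1, the inequality of Definition 1 holds for the pair a, b with δ = 2exp(−ωε²k/24).*

PROOF. Put h = a − b. There is a measure β of mass ω such that both β and τ_hβ are at most μ^{*r}. Their average is also at most μ^{*r}. So a sum of r records can be generated, with probability ω, as Y + ξh, where ξ is a fair bit independent of Y.

Doing this for k disjoint groups gives S_{−1} = W + Zh. Here the number J of groups that use a bit is Bin(k, ω), and given (W, J) the variable Z is Bin(J, 1/2). Replacing b by a has the same effect as replacing Z by Z+1. Given J, we have Pr[Z=z]/Pr[Z=z+1] = (z+1)/(J−z). The required inequality therefore holds with additive error

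$$\Pr[Z+1>e^{\epsilon}(J-Z)]\le e^{s}\Big(1-\omega+\frac\omega2\big(e^{s}+e^{-se^{\epsilon}}\big)\Big)^k$$

for any s > 0. Take s = ε/6. Then e^s ≤ 1+s+s² and exp(−se^ε) ≤ 1−s(1+ε)+2s². Their sum is at most 2 − ε²/12, which gives the bound. □

**THEOREM 4.** *For a law μ on [0,1]^m, the following are equivalent.*

*(a) For some n, some ε ≥ 0 and some δ < 1, the sum is (ε, δ)-private on some set of full measure.*

*(b) For some subspace V, the law μ is tame along V and is carried by finitely many cosets of V.*

*(c) There are c > 0 and a set of full measure on which the sum is (ε, 3e^{−cε²n})-private for all n and all 0 < ε ≤ 1.*

*If (b) holds with V = ℝ^m, the set in (c) can be the whole cube.*

PROOF. (a) ⇒ (c). Let (a) hold on R with n_0 records. For a, b ∈ R, let P and Q be the translates of μ^{*(n_0−1)} by a and b. Let B be the positive set in a Hahn decomposition of P − Q. Then

$$\|P\wedge Q\|=P(B^c)+Q(B)\ge e^{-\epsilon}\big(P(B^c)+e^{\epsilon}Q(B)\big)\ge e^{-\epsilon}(1-\delta).$$

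Lemma 5, with r = n_0 − 1 and k ≥ n/r − 1, gives (c) on the same set R.

(c) ⇒ (b). By (1), Pr[E] → 1, so Theorem 3 shows that μ is tame along some V. Choose n so that the sum is (1, 1/2)-private on R. Choose a finite union F of cosets of V with ν_1(F) > 0.9.

For a, b ∈ R, Definition 1 with B = a+F gives ν_1(a−b+F) > 0.4/e > 0.1. So a−b+F meets F, and a−b ∈ F−F. Hence R meets only finitely many cosets.

(b) ⇒ (a). Let R be the part of the cube that lies in cosets of positive mass, and let p_0 be the smallest of these masses. Write λ_{z,L} for Lebesgue measure on the ball of radius L about z within z+V.

Some power of μ dominates a nonzero measure α on a single coset, with a bounded and compactly supported density. The density of α∗α is continuous and positive on some ball. The powers of α∗α thus have continuous densities that are positive on arbitrarily large balls. So μ^{*r} ≥ κλ_{z,L} for some r, z and κ > 0, with L = √m + 1. When V = {0}, this just says that μ^{*r} has an atom.

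Let a, b ∈ R. One further record lies in b+V with probability at least p_0, and is then within distance √m of b. Therefore

$$\tau_a\mu^{*(r+1)}\ge\kappa p_0\,\lambda_{z+a+b,\,1}.$$

The right side is symmetric in a and b, and its mass ω > 0 does not depend on them. So the sum of r+2 records is (0, 1−ω)-private on R. □

**COROLLARY 1 (GAP).** *Let μ be a law on [0,1]^m that gives mass zero to every affine hyperplane. (For m = 1, this means atomless.) Exactly one of the following holds.*

1. *The law μ is spread out. For some c > 0, the sum is (ε, 3e^{−cε²n})-private on the cube for all n and all 0 < ε ≤ 1.*
2. *The law μ is not spread out. For every n, some record is exposed almost surely, and δ_n(ε) ≥ 1/n for every ε. Definition 1 holds for no δ < 1.*

PROOF. Such a law can be tame only along ℝ^m. Apply Theorems 3 and 4 and inequality (1). □

So for these laws, a bound δ_n(ε) < 1/n at a single n and a single ε already forces exponential decay.

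### 6.3 A Sum That Exposes Exactly One Record

One might expect the second case of Corollary 1 to expose a constant fraction of the records. It need not. We give each record a random rank and arrange that it masks all records of lower rank.

Fix an integer w ≥ 1, and put M_k(t) = 2^{⌈wkt⌉} and r_k = 2^{−wk(k+1)}. Draw a rank t uniformly from (0,1). Given t, draw independent digits ξ_k uniformly from {0, …, M_k(t)−1}. Let μ^{(w)} be the law of

$$X=\sum_{k\ge1}\xi_k r_k .$$

**THEOREM 5.** *The law μ^{(w)} is atomless and is carried by [0,1]. Its sums have the following properties.*

*(a) For every n ≥ 2, exactly one record is exposed almost surely.*

*(b) For every ε ≥ 0, we have 1/n ≤ δ_n(ε) ≤ 1/n + e^{−ε(n−1)} + η_{n,w}, where η_{n,w} → 0 as w → ∞ with n fixed.*

*(c) For fixed w and ε > 0, we have δ_n(ε) → 0 as n → ∞.*

PROOF. We have ξ_k r_k < 2^{−wk²}. So X < 1, and the digits after position k contribute at most r_k/2. Hence X determines its digits. Since M_k(t) ≥ 2, it has no atoms.

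A sum of n records lies in a union of at most ∏_{j≤k}(n2^{wj}) intervals of length nr_k. Their total length n^{k+1}2^{−wk(k+1)/2} tends to 0. So μ^{(w)} is not spread out. By Corollary 1, at least one record is exposed almost surely, and δ_n(ε) ≥ 1/n.

Now fix a test T. Condition on all the ranks t_1, …, t_n and on the digits x_k of record 1. Put t* = max_{j≥2} t_j. Let p be the conditional probability that (X_1, S) ∈ T. Let q(u) be the same probability when X_1 is replaced, inside the sum only, by a fresh record of rank u. Then

$$\mathbb E\,p=\Pr[(X_1,S)\in T],\qquad \mathbb E\int_0^1q(u)\,du=(\mu^{(w)}\otimes\nu)(T).$$

In both experiments the sum is the same function of the digit totals, and these are conditionally independent over k. The k-th total is x_k + Z_k in the first experiment and ξ′_k + Z_k in the second. Here ξ′_k is the fresh record's digit, and Z_k includes an independent summand that is uniform on M_k(t*) consecutive integers.

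Suppose s = t* − max(t_1, u) is positive. The statistical distance between the two k-th totals is at most

$$M_k(\max(t_1,u))/M_k(t^*)\le2^{1-wks}.$$

With γ_w(s) = min(1, Σ_k 2^{1−wks}), it follows that

$$p\le q(u)+\gamma_w(s). \tag{3}$$

(a) Suppose t_1 < u < t*. Then ξ′_k = x_k has positive probability for every k. So the law of each total in the first experiment is absolutely continuous with respect to its law in the second. The distances are summable, so Theorem 1(c) shows that q(u) = 0 implies p = 0.

Take T = N_1. Almost surely q(u) = 0 for almost every u, and so p = 0 on the event t_1 < t*. By symmetry, only the record of highest rank can be exposed.

(b) On the event t* > max(t_1, e^{−ε}), average (3) over u ∈ (0, t*) to get

$$p\le e^{\epsilon}\int_0^1q(u)\,du+\frac1{t^*}\int_0^{t^*}\gamma_w\big(t^*-\max(t_1,u)\big)\,du .$$

The complementary event has probability at most 1/n + e^{−ε(n−1)}. Let η_{n,w} be the expectation of the last term times the indicator of t* > t_1. It depends on neither T nor ε, and it tends to 0 as w → ∞ by dominated convergence. Taking expectations proves (b).

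(c) Let a and b be record values with digits x_k and y_k, and let t exceed both of their ranks. Add to each a record of rank t. The two k-th totals can be coupled to agree with probability 1 − |x_k − y_k|/M_k(t). These probabilities are positive and their deficits are summable. So with positive probability all the totals agree.

This holds for an interval of values of t, so τ_aμ^{(w)} and τ_bμ^{(w)} are not mutually singular. Their overlap ω(a,b) is therefore positive for almost all a and b. For 0 < ε ≤ 1, Lemma 5 with r = 1 gives

$$\delta_n(\epsilon)\le\iint 2e^{-\omega(a,b)\epsilon^2(n-1)/24}\,d\mu^{(w)}(a)\,d\mu^{(w)}(b)\to0 .$$

Larger ε follow by monotonicity. □

### 6.4 Query Auditing

The auditor of [5] decides whether to answer by computing a singular value of the data matrix. No other statistic of the data can verify the correct condition either.

**THEOREM 6.** *Consider a randomized auditor that sees n records in [0,1], but not their law, and either releases their exact sum or denies the query. Suppose it answers with probability p when the records are i.i.d. uniform. For every η > 0, there is an atomless law under which it answers with probability at least p − η, although the sum almost surely exposes a record.*

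PROOF. Write a uniform variable as Y + X, where X consists of the binary digits in square positions and Y consists of the others. These are independent, and X has the law σ of Section 4.1. Draw independent copies y_1, …, y_N of Y, and put μ = (1/N)Σ_j τ_{y_j}σ. Every power of μ is atomless and singular, so the second case of Corollary 1 applies.

With probability at least 1 − n²/N, the n records use distinct indices j. Conditioned on this event and averaged over the y_j, the records are i.i.d. uniform. Some choice of the y_j therefore makes the auditor answer with probability at least p − n²/N. Take N ≥ n²/η. □

## 7. DISCUSSION

### 7.1 Finite Precision

Rounding bounded records to b bits makes their law finitely supported, so Theorem 4 applies with a constant c that depends on b. For the laws in the second case of Corollary 1, this dependence cannot be removed.

To see this, note that the supremum defining δ_n(ε) is unchanged if tests are replaced by continuous functions with values in [0,1]. It is therefore lower semicontinuous under weak convergence of μ. If δ_n^{(b)} refers to the rounded records, then liminf_{b→∞} δ_n^{(b)}(ε) ≥ 1/n for every n and ε. We do not obtain a rate in b.

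### 7.2 Scope of the Model

Exposure certifies the membership of a known candidate. It need not allow an unknown value to be reconstructed. Records known to the adversary can be subtracted from the sum, so n counts only the intact ones. Our proofs use independence and a fixed query, and do not cover dependent records or adaptive queries.

## 8. CONCLUSION

An exact sum of independent records exposes no one only where it and its leave-one-out sums have densities along a common subspace. Atoms are the zero-dimensional case. For bounded i.i.d. data, this yields a necessary and sufficient condition for privacy in place of the covariance criterion. For bounded atomless i.i.d. real data, the sum is either private with exponentially small δ or exposes at least one person at every database size, and that person may be the only one.
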